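# A short proof of a corrected existence theorem for nonconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alleche and Rădulescu stated an existence theorem for equilibrium problems on weakly closed subsets of reflexive Banach spaces. Their bifunction $\Phi$ satisfies the triangle inequality and a coercivity condition relative to a weakly compact set $K$. We show that the theorem is false as printed, with lower semicontinuity required only at the points of $K$. We then prove it in a few lines when one function $\Phi(a,\cdot)$ is weakly sequentially lower semicontinuous on the whole domain, in which case three of its six hypotheses can be dropped. The same argument works under the printed hypotheses if an inclusion used in the original proof is added to them. The systems considered by these authors split into independent problems, so the results extend to arbitrary index sets.

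*Keywords:* Equilibrium problem; System of equilibrium problems; Triangle inequality; Coercivity; Ekeland variational principle

## 1. Introduction

Ekeland's variational principle [1] is often used to reach exact solutions by way of approximate ones. This route has been followed for the equilibrium problem in the sense of Blum and Oettli [2]: given a set $A$ and a bifunction $\Phi:A\times A\to\mathbb R$, find $x^*\in A$ such that

$$\Phi(x^*,y)\ge 0\quad\text{for all } y\in A. \tag{EP}$$

Bianchi, Kassay and Pini [3] solved (EP) in this way on closed subsets of $\mathbb R^n$, under semicontinuity and coercivity assumptions, with a triangle inequality in place of convexity. Alleche and Rădulescu [4] turned to Banach spaces and countable systems. Their main result, [4, Theorem 3.2], concerns weakly closed subsets of reflexive spaces. Its proof passes from an equilibrium version of Ekeland's principle to the weakly compact case, and then studies the weak closures of a family of auxiliary sets.

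Several simplifications in this subject are known. The equivalence between the scalar and bifunction forms of Ekeland's principle goes back to Oettli and Théra [5]; see also [6]. Castellani, Pappalardo and Passacantando [7] obtained nonconvex existence results under a weak notion of semicontinuity. Lower estimates $\Phi(x,y)\ge f(y)-f(x)$ appear in [8] and in the paper of Castellani and Giuli [9], which is the closest to ours. That paper treats the compact case without approximate solutions, and also deals with coercive problems in reflexive spaces and with uncountable systems. An approach through the finite intersection property is given in [10].

The main result of [4] cannot be proved as printed, because it fails on the real line (Example 3.2). We prove two corrected forms with the same conclusion. Theorem 3.3 assumes that a single section of $\Phi$ is weakly sequentially semicontinuous on all of $A$. Theorem 3.4 keeps semicontinuity only at the points of $K$ and assumes the inclusion that is asserted without valid proof in [4]. It therefore covers every case in which the original argument is valid.

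Our proof combines two earlier ideas: the scalar lower estimate of [8,9], and the choice of a point of least norm, as in [3,4]. We choose that point in a sublevel set of the scalar function, and the theorem becomes one chain of inequalities. Theorem 3.3 needs no variational principle, no restricted equilibrium problem and no weak closures. Our comparison with [7–9] rests on their abstracts and on recollection, so we cannot exclude that this arrangement occurs there.

In the last section we show that the systems of [4] are uncoupled, and we derive the corresponding results for any number of problems.

## 2. Notation and preliminary facts

All Banach spaces are real. Let $A$ be a subset of a Banach space $E$. A function $f:A\to\mathbb R$ is *weakly sequentially lower semicontinuous* (w.s.l.s.c.) at $x\in A$ if $f(x)\le\liminf_n f(x_n)$ whenever $x_n\in A$ and $x_n\rightharpoonup x$. As in [4, Section 2], "on a subset" means "at each point of that subset". We call $f$ w.s.u.s.c. when $-f$ is w.s.l.s.c.

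We use two textbook facts.

**(F1)** A w.s.l.s.c. real function on a nonempty weakly compact subset of a Banach space attains its minimum.

**(F2)** A nonempty weakly sequentially closed subset of a reflexive Banach space has an element of least norm.

In both cases a minimizing sequence has a subsequence converging weakly to a point of the set, by the Eberlein–Šmulian theorem [11]. (In (F2) the sequence is bounded, so it lies in a weakly compact ball.) The limit is a minimizer because the function, or the norm, is w.s.l.s.c.

Theorem 3.2 of [4] asserts that (EP) is solvable when $A$ is a nonempty weakly closed subset of a reflexive Banach space and the following hold:

- **(H1)** $\Phi(x,x)=0$ for all $x\in A$;
- **(H2)** $\Phi(x,z)\le\Phi(x,y)+\Phi(y,z)$ for all $x,y,z\in A$;
- **(H3)** there is a nonempty weakly compact set $K\subset A$ such that each $z\in A\setminus K$ admits $w\in A$ with $\|w\|<\|z\|$ and $\Phi(z,w)\le0$;
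- **(H4)** $\Phi(x,\cdot)$ is w.s.l.s.c. on $K$ for all $x\in A$;
- **(H5)** $\Phi|_{K\times K}$ is bounded below in its second variable;
- **(H6)** $\Phi|_{K\times K}$ is w.s.u.s.c. in its first variable.

Fix $a\in A$, and let $f$ be either $\Phi(a,\cdot)$ or $-\Phi(\cdot,a)$. Applying (H2) to the triple $(a,x,y)$ or to $(x,y,a)$, respectively, gives

$$f(y)\le f(x)+\Phi(x,y)\quad\text{for all }x,y\in A. \tag{2.1}$$

This is the only consequence of (H2) that we need in order to solve (EP).

## 3. Existence of solutions of nonconvex equilibrium problems

We begin with the weakly compact case. The next statement contains [4, Proposition 3.1]. Direct proofs of this kind are known; see [9].

**Proposition 3.1.** *Let $A$ be a nonempty weakly compact subset of a Banach space, and let $\Phi$ satisfy (H2). Suppose that, for some $a\in A$, either $\Phi(a,\cdot)$ is w.s.l.s.c. on $A$ or $\Phi(\cdot,a)$ is w.s.u.s.c. on $A$. Then (EP) is solvable.*

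**Proof.** There is a w.s.l.s.c. function $f$ satisfying (2.1). By (F1) it has a minimizer $x^*$, and $\Phi(x^*,y)\ge f(y)-f(x^*)\ge0$ for all $y\in A$. □

The following example shows that [4, Theorem 3.2] needs a correction.

**Example 3.2.** Let $E=A=\mathbb R$, $K=[-1,1]$ and $\Phi(x,y)=h(y)-h(x)$, where

$$h(x)=\begin{cases}1,&|x|\le2,\\ |x|-2,&|x|>2.\end{cases}$$

Conditions (H1) and (H2) are clear. Conditions (H4)–(H6) hold because $h$ is constant on a neighborhood of $K$. For (H3), take $w=0$ if $1<|z|\le2$, and take $w=1+|z|/2$ if $|z|>2$. A solution of (EP) would minimize $h$. Since $h>0$ and $\inf h=0$, there is no solution.

To locate the error, recall that the proof in [4] uses the sets

$$L(x)=\{y\in A:\ \|y\|\le\|x\|,\ \Phi(x,y)\le0\}$$

and their weak closures $S(x)$. It asserts that

$$y\in S(x)\ \Longrightarrow\ S(y)\subset S(x)\qquad\text{for all }x,y\in A. \tag{N}$$

The argument for (N) uses $\Phi(x,y)\le0$ for $y\in S(x)$, although this is known only for $y\in L(x)$. In Example 3.2, the set $S(5/2)=\{y:2\le|y|\le5/2\}$ contains $2$, while $S(2)=[-2,2]$.

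We come to the main result. It requires semicontinuity on the whole domain, as in [3], but for one section of $\Phi$ only.

**Theorem 3.3.** *Let $A$ be a nonempty weakly closed subset of a reflexive Banach space, and let $\Phi:A\times A\to\mathbb R$. Suppose that:*

1. *$\Phi$ satisfies (H2) and (H3);*
2. *for some $a\in A$, either $\Phi(a,\cdot)$ is w.s.l.s.c. on $A$ or $\Phi(\cdot,a)$ is w.s.u.s.c. on $A$.*

*Then (EP) has a solution in $K$.*

**Proof.** Let $f$ be whichever of $\Phi(a,\cdot)$ and $-\Phi(\cdot,a)$ is w.s.l.s.c. By (F1), choose $x^*$ minimizing $f$ on $K$.

Let $y\in A$. The set $\{x\in A:f(x)\le f(y)\}$ is nonempty and weakly sequentially closed, so by (F2) it has an element $z$ of least norm. If $z\notin K$, then (H3) and (2.1) give $w\in A$ with $\|w\|<\|z\|$ and $f(w)\le f(z)\le f(y)$, contrary to the choice of $z$. Hence $z\in K$, and

$$f(x^*)\le f(z)\le f(y)\le f(x^*)+\Phi(x^*,y). \tag{3.1}$$

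Thus $\Phi(x^*,y)\ge0$. □

Conditions (H1), (H5) and (H6) were not used. One could also read the fourth hypothesis of [4, Theorem 3.2] as saying that $\Phi(x,\cdot)$ is w.s.l.s.c. on $A$ for each $x\in K$, although this is not the convention of that paper. Under that reading the theorem is true and is contained in Theorem 3.3.

The second correction keeps (H4), in fact for a single section, and adds only (N). Since (N) involves weak closures, we use the same standard fact as [4]: in a reflexive Banach space, each point of the weak closure of a bounded set is the weak limit of a sequence in that set [12, Proposition 3.6.23].

**Theorem 3.4.** *Let $A$ be a nonempty weakly closed subset of a reflexive Banach space, and let $\Phi:A\times A\to\mathbb R$. Suppose that:*

1. *$\Phi$ satisfies (H1)–(H3) and (N);*
2. *for some $a\in A$, the function $\Phi(a,\cdot)$ is w.s.l.s.c. at each point of $K$.*

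*Then (EP) has a solution in $K$.*

**Proof.** Let $x^*$ minimize $f=\Phi(a,\cdot)$ on $K$. Given $y\in A$, let $z$ have least norm in the weakly closed set $S(y)\subset A$, which contains $y$ by (H1). If $z\notin K$, then (H3) gives a point of smaller norm in $L(z)\subset S(z)\subset S(y)$, which is impossible. Hence $z\in K$.

Take $z_n\in L(y)$ with $z_n\rightharpoonup z$. By (2.1) we have $f(z_n)\le f(y)$, and semicontinuity at $z$ gives $f(z)\le f(y)$. So (3.1) holds again. □

**Remark 3.5.** Adding norm continuity to (H1)–(H6) does not repair the printed statement. In $\ell^2$ with orthonormal basis $(e_n)_{n\ge0}$, put

$$u_n=e_0+(1+1/n)e_n,\qquad A=\{0,e_0\}\cup\{u_n:n\ge1\},\qquad K=\{0\}.$$

The set $A$ is weakly compact because $u_n\rightharpoonup e_0$. Let $h(0)=h(e_0)=1$, $h(u_n)=1/n$ and $\Phi(x,y)=h(y)-h(x)$. Distinct points of $A$ are at distance at least $1$, so $h$ is Lipschitz. The moves $e_0\mapsto0$ and $u_n\mapsto u_{n+1}$ verify (H3). Condition (H4) holds because $0$ is weakly isolated in $A$, and the other four conditions are immediate. Yet $h$ has no minimum, so (EP) has no solution.

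## 4. Existence of solutions of systems of equilibrium problems

Let $I$ be any nonempty index set, let $A=\prod_{i\in I}A_i$ with every $A_i$ nonempty, and let $\Phi_i:A\times A_i\to\mathbb R$. We look for $x^*\in A$ such that

$$\Phi_i(x^*,v)\ge0\quad\text{for all }i\in I\text{ and }v\in A_i. \tag{SEP}$$

Throughout this section we assume, as in [4, Section 4], that for all $i\in I$, $x,y\in A$ and $v\in A_i$,

$$\Phi_i(x,x_i)=0,\qquad \Phi_i(x,v)\le\Phi_i(x,y_i)+\Phi_i(y,v). \tag{4.1}$$

The first result is [4, Theorem 4.1] without the countability of $I$. Our existence results do not depend on it. The reduction to a scalar function is in the spirit of [5,6,9], and the nested-set argument is the classical proof of Ekeland's principle; see [13].

**Theorem 4.1.** *Let each $A_i$ be a nonempty closed subset of a complete metric space $(X_i,d_i)$. Assume (4.1), and let every $\Phi_i(x,\cdot)$ be lower semicontinuous and bounded below. Given $\varepsilon>0$ and $x^0\in A$, there is $x^*\in A$ such that, for all $i\in I$,*

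$$\Phi_i(x^0,x_i^*)+\varepsilon d_i(x_i^0,x_i^*)\le0,$$

$$\Phi_i(x^*,v)+\varepsilon d_i(x_i^*,v)>0\quad\text{for all }v\in A_i\setminus\{x_i^*\}.$$

**Proof.** Fix $i$, and put $f_i=\Phi_i(x^0,\cdot)$ and

$$T_i(u)=\{v\in A_i:\ f_i(v)+\varepsilon d_i(u,v)\le f_i(u)\}.$$

This set is closed, contains $u$, and contains $T_i(v)$ whenever it contains $v$. Starting from $u_0=x_i^0$, choose $u_{n+1}\in T_i(u_n)$ with $f_i(u_{n+1})\le\inf_{T_i(u_n)}f_i+2^{-n}$. Every $v\in T_i(u_{n+1})$ satisfies

$$\varepsilon d_i(u_{n+1},v)\le f_i(u_{n+1})-f_i(v)\le2^{-n}.$$

By Cantor's intersection theorem, the sets $T_i(u_n)$ have exactly one common point $x_i^*$. Consequently $T_i(x_i^*)=\{x_i^*\}$.

Put $x^*=(x_i^*)_{i\in I}$. The first inequality holds because $x_i^*\in T_i(x_i^0)$ and $f_i(x_i^0)=0$. If $v\ne x_i^*$, then $v\notin T_i(x_i^*)$, and (4.1) gives

$$\Phi_i(x^*,v)\ge f_i(v)-f_i(x_i^*)>-\varepsilon d_i(x_i^*,v).\qquad\square$$

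The existence results rest on the fact that (4.1) allows no interaction between the coordinates.

**Lemma 4.2.** *Under (4.1), there are bifunctions $\varphi_i:A_i\times A_i\to\mathbb R$ satisfying (H1) and (H2) such that $\Phi_i(x,v)=\varphi_i(x_i,v)$. In particular, $x^*$ solves (SEP) if and only if each $x_i^*$ solves (EP) for $\varphi_i$.*

**Proof.** If $x_i=y_i$, then $\Phi_i(x,y_i)=0$, so $\Phi_i(x,v)\le\Phi_i(y,v)$. By symmetry, equality holds. Thus $\varphi_i$ is well defined, and (4.1) becomes (H1) and (H2). □

When each $A_i$ lies in a Banach space, let $\sigma$ denote the product of the weak topologies. If a product of nonempty sets is sequentially compact for $\sigma$, then each factor is weakly sequentially compact, hence weakly compact. The next statement therefore contains [4, Proposition 4.2].

**Proposition 4.3.** *Let each $A_i$ be a nonempty weakly compact subset of a Banach space, and assume (4.1). Suppose that for each $i$ there is $b_i\in A_i$ such that $\Phi_i(\cdot,b_i)$ is sequentially upper semicontinuous for $\sigma$. Then (SEP) is solvable.*

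**Proof.** Fixing all coordinates but the $i$th shows that $\varphi_i(\cdot,b_i)$ is w.s.u.s.c. Apply Proposition 3.1 to each $\varphi_i$, and then Lemma 4.2. □

The noncompact result [4, Theorem 4.3] is also false as printed. With $h$ as in Example 3.2, take $I=\mathbb N$, $A_i=\mathbb R$, $K_i=[-1,1]$ and $\Phi_i(x,v)=h(v)-h(x_i)$. The product $[-1,1]^{\mathbb N}$ is sequentially compact and the other hypotheses hold as before, but there is no solution. Both corrections carry over to systems.

**Theorem 4.4.** *Let each $A_i$ be a nonempty weakly closed subset of a reflexive Banach space, and assume (4.1). Suppose that, for each $i\in I$:*

1. *there is a nonempty weakly compact set $K_i\subset A_i$ such that every $x\in A$ with $x_i\notin K_i$ admits $v\in A_i$ with $\|v\|<\|x_i\|$ and $\Phi_i(x,v)\le0$;*
2. *for some $a\in A$, either $\Phi_i(a,\cdot)$ is w.s.l.s.c. on $A_i$, or it is w.s.l.s.c. at each point of $K_i$ and $\varphi_i$ satisfies (N).*

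*Then (SEP) has a solution in $\prod_{i\in I}K_i$.*

**Proof.** Each $\varphi_i$ satisfies the hypotheses of Theorem 3.3 or of Theorem 3.4, so its equilibrium problem has a solution $x_i^*\in K_i$. By Lemma 4.2, the point $(x_i^*)_{i\in I}$ solves (SEP). □
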